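# Subgradient Gliding for Finite Sums of Arbitrary Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized subgradient method minimizes any convex function at a rate set by its growth near a solution. For a sum of $m$ convex functions it reads all $m$ terms at every step, while sampling methods need control of the subgradients away from the solution. We determine the dimension-free query complexity of finite sums when no such control is available. The components may take the value $+\infty$, have different unknown domains, and lack boundary subgradients. Let $\kappa$ be the search radius divided by the radius of a ball on which the components are nearly optimal. Let $\Lambda$ be the logarithm of the ratio between the initial scale of the problem and the tolerance. Once $\Lambda$ exceeds a constant multiple of $\log\kappa$, the complexity is
$$
\kappa^2+m\min\{\kappa^2,(\kappa\Lambda)^{2/3}\},
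$$
up to a factor $\mathcal O(\log^{2/3}(2m)\log\Lambda)$. Thus growth near a solution can replace Lipschitz continuity, and the initial scale costs only the power $2/3$ of a logarithm in the number of passes. This cost is unavoidable: as $\Lambda$ reaches $\kappa^2$, sampling loses its advantage. The upper bound is attained by an incremental gliding method that uses no projections, smoothing or momentum.

## 1 Introduction

Consider the problem
$$
\min_{x\in\mathbb R^n}F(x)=\sum_{i=1}^m f_i(x),
$$
where each $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex. We write $\|\cdot\|$ for the Euclidean norm and $B(x,\rho)$ for a closed ball. The classical method that needs no Lipschitz assumption is the normalized iteration
$$
x_{s+1}=x_s-\rho\,\frac{g_s}{\|g_s\|},\qquad g_s\in\partial F(x_s).\tag{1}
$$
Each step costs $m$ component queries. We ask how much of this factor $m$ can be saved.

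### 1.1 Recent Advances on Non-Lipschitz Subgradient Methods

The analysis of Shor and Nesterov [2, 3] shows that about $(R/\rho)^2$ steps of (1) reach the value $\sup_{B(x^*,\rho)}F$, where $R\ge\|x_0-x^*\|$. The size of $F$ elsewhere plays no role. Renegar [4] treats extended-valued objectives through a radial reformulation around an interior point. Both approaches work with the whole objective.

Grimmer [5] points out that Shor's argument does not carry over to sampled subgradients, because normalization introduces bias. Stochastic guarantees therefore rely on further information, such as:

- a second-moment bound that is affine in the optimality gap [5];
- continuity relative to a reference function [6];
- a Lipschitz constant on a region containing the iterates [7];
- a bound on the subgradient norms that is affine in the gap [8].

Zhu, Zhang and Xia [1] show that the projected subgradient method can stop after one step when boundary subgradients are missing. They repair it with a *gliding step* $x\mapsto(1-\beta)x+\beta z$. Their Lipschitz-free bounds, including those that cover finite sums, involve the largest subgradient met along the trajectory. They ask whether a theory of growth can replace global Lipschitz continuity, and where the limit of such a theory lies.

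For Lipschitz components, the complexity of finite sums is studied in [9]. The closest quantitative result to ours concerns the *maximum* of $m$ functions that are $1$-Lipschitz on a unit ball. Its complexity is $m\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms, by Carmon, Jambulapati, Jin and Sidford [10] and Asi et al. [11]. Those algorithms use Lipschitz continuity to keep sampling weights stable in small balls.

### 1.2 Oracle Model and Limitation of Sampling

A query $(i,y)$ receives one of two answers:

- **(O1)** the finite value $f_i(y)$ and a subgradient $g\in\partial f_i(y)$;
- **(O2)** a unit vector $g$ with $g^T(v-y)\le0$ for all $v\in\operatorname{dom}f_i$.

At interior points of $\operatorname{dom}f_i$, an answer (O1) exists and (O2) is impossible. At all other points an answer (O2) exists [12, Sections 11 and 23]. The oracle may use any fixed choice of valid answers.

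Define
$$
f_i^\rho(u)=\sup_{v\in B(u,\rho)}f_i(v),\qquad F^\rho(u)=\sum_{i=1}^mf_i^\rho(u).
$$
An algorithm is given $x_0$, radii $0<r,\rho\le R$ and a tolerance $\delta\in(0,1]$. Besides convexity, our only assumption is
$$
F^r(x_0)<\infty .
$$
It holds for some $r>0$ whenever $x_0$ is interior to all the domains. Put
$$
F^*=\inf_{B(x_0,R)}F,\qquad F_\rho=\inf_{B(x_0,R)}F^\rho,\qquad V=F^r(x_0)-F^*.
$$
None of these three quantities is given to the algorithm. The goal is a point $\hat x$ with
$$
F(\hat x)\le F_\rho+\delta V.\tag{2}
$$
If $x^*\in B(x_0,R)$ is a minimizer, then $F_\rho-F^*$ is at most the total growth of the components on $B(x^*,\rho)$. The two parameters of the problem are
$$
\kappa=\frac R\rho,\qquad \Lambda=\Big\lceil\log_2\frac{16R}{\delta r}\Big\rceil\ge4.
$$

In this model the classical result reads as follows.

**Theorem 1.1** ([2, 3]). *A point with $F(\hat x)\le F_\rho$ can be found with $m(\lfloor\kappa^2\rfloor+1)$ queries.*

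*Proof.* Run (1) for $\lfloor\kappa^2\rfloor+1$ steps. Let $g_s$ be an (O2) vector if one is returned, and the sum of the subgradients otherwise. Stop if $g_s=0$, since $x_s$ is then optimal. Let $\hat x$ be the best iterate at which all answers were of type (O1).

Suppose $F^\rho(u)<F(\hat x)$ for some $u\in B(x_0,R)$. Then $g_s^T(u+\rho g_s/\|g_s\|-x_s)\le0$ at every step. Hence $\|x_s-u\|^2$ falls by at least $\rho^2$ each time and becomes negative, a contradiction. ∎

The following examples show why the usual bounds for sampling methods are inadequate here.

**Example 1.** The terms $(a_i^Tx+b_i)\log(a_i^Tx+b_i)$ and $-\sqrt{a_i^Tx+b_i}$, with $a_i\neq0$, are defined on different half-spaces. They have no subgradients on the bounding hyperplanes.

**Example 2.** In a two-stage stochastic linear program without relatively complete recourse, the cost $f_i$ of scenario $i$ is infinite outside an implicitly defined polyhedron. Answers (O1) and (O2) correspond to the optimality and feasibility cuts of the L-shaped method [13].

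**Example 3.** The Poisson regression losses $\exp(a_i^Tx)-b_ia_i^Tx$ are finite. Their Lipschitz constants on $B(x_0,R)$ can nevertheless be exponentially larger than those near the solution.

### 1.3 Our Contributions: The Complexity of Arbitrary Convex Finite Sums

We answer the question of [1] for finite sums.

*A method for all convex finite sums.* The goal (2) can be attained with
$$
\mathcal O\Big(\big[\kappa^2+m(\kappa\Lambda\log(2m))^{2/3}\big]\log\Lambda\Big)
$$
expected queries (Theorem 3.1). To our knowledge, no dimension-free bound better than $m\kappa^2$ was known in this generality.

*The limit of the growth paradigm.* Every randomized algorithm needs
$$
\Omega\big(\kappa^2+m\min\{\kappa^2,(\kappa\Lambda)^{2/3}\}\big)
$$
queries in the parameter range of Theorem 2.1. The exponent of $\Lambda$ is therefore exact. For a guarantee that depends only on growth near the solution, meaning $\delta=0$, the full-subgradient iteration (1) is optimal among all randomized algorithms.

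*Consequences.* Every convex finite sum with an interior point can be minimized to accuracy $\varepsilon V$ with $\tilde{\mathcal O}(\kappa^2+m\kappa^{2/3})$ queries, where $\kappa=2R/(r\varepsilon)$. Here and below, $\tilde{\mathcal O}$ hides logarithmic factors. For strongly convex sums, the dependence on $m$ and the accuracy becomes $\tilde{\mathcal O}(\varepsilon^{-1}+m\varepsilon^{-1/3})$, with no bound on the subgradients (Section 4).

## 2 Worst-Case Behavior of Randomized Methods

We begin with the lower bound. Hiding the links of a chain in random components and random directions is the technique of [9, 10]. In our chain, the displacement forced by successive links decays geometrically. This lets the chain grow with $\Lambda$ while the solution set still contains a ball of radius $\rho$.

**Theorem 2.1** (Lower bound). *Suppose that $\kappa\ge12$, $r\le R/4$, $\delta\le1/24$ and $\delta r\le R\kappa^{-4}$. Let $m\ge1$, and let $n$ be sufficiently large. If a randomized algorithm attains (2) with probability at least $2/3$ on every instance in $\mathbb R^n$, then on some instance its expected number of queries is at least*
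$$
c_0\big(\kappa^2+m\min\{\kappa^2,(\kappa\Lambda)^{2/3}\}\big),
$$
*where $c_0>0$ is an absolute constant.*

*Proof.* Normalize $x_0=0$ and $R=1$, so that $\rho\le1/12$ and $\delta r\le\rho^4$.

**The instances.** Put $h(x)=x(1)+\frac12$. Among the other coordinates fix $N$ disjoint blocks of size $d$. Choose a uniformly random coordinate $\iota_j$ in each block, independently, and put $t_j(x)=x(\iota_j)$ for $1\le j\le N$. Set
$$
b=3N\delta r,\qquad t_0(x)=\frac\rho\lambda\,(1-4h(x)).
$$
Outside the unit ball let $f_i=+\infty$. On the ball let
$$
f_i(x)=\frac{\max\{h(x),0\}}m+\frac1{Nr}\max\big(\{0\}\cup\{a_j(x):\nu_j=i\}\big).
$$
We use two choices of $N$, $\lambda$, the affine *links* $a_1,\dots,a_N$ and their owners $\nu_j$.

(I) The $\nu_j$ are uniform on $\{1,\dots,m\}$, independent of each other and of the $\iota_j$, and
$$
N=\Big\lfloor\min\Big\{\frac1{(12\rho)^2},\Big(\frac{\ln(1/(\delta r))}{48\rho}\Big)^{2/3}\Big\}\Big\rfloor,\qquad \lambda=6\rho\sqrt N\le\frac12,\qquad a_j=(1-\lambda)t_{j-1}-t_j-b.
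$$

(II) All $\nu_j$ equal $1$, and
$$
N=\lfloor(12\rho)^{-2}\rfloor,\qquad\lambda=1,\qquad a_j=t_0-t_j-jb/N.
$$

Family (II) is a version of the classical maximum-of-coordinates example [3]. In both families $1\le N\le(12\rho)^{-2}$, so
$$
6b/\rho\le\delta r/\rho^3\le(\delta r)^{1/4}\le1.\tag{3}
$$
For $\|y\|\ge1$ the oracle returns $y/\|y\|$ as an answer (O2). Otherwise it returns the value and the gradient of the active pieces, breaking ties in a fixed order.

**What a solution must satisfy.** On $B(0,r)$ we have $\frac14\le h\le\frac34$, so $t_0\le0$ and $a_j\le2r$. At most $N$ components own a link and $F\ge0$. Hence $V\le3$.

Let $u$ have $h(u)=-\rho$, $t_j(u)=3\rho/\lambda$ for $j\ge1$, and all other coordinates zero. Since $\sum_{j\ge1}t_j(u)^2\le\frac14$, the ball $B(u,\rho)$ lies in the unit ball. On $B(u,\rho)$ we have $h\le0$ and $t_0\le2\rho/\lambda$, and each $t_j$ with $j\ge1$ is within $\rho$ of $3\rho/\lambda$. Thus every link is nonpositive there, and $F_\rho=0$.

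Consequently, (2) implies $F(\hat x)\le3\delta$. At $\hat x$ this gives $h\le\frac18$, $t_0\ge\rho/(2\lambda)$ and $a_j\le b$ for all $j$.

In family (II), (3) yields $t_N\ge\rho/2-2b\ge b$. In family (I), we have $t_j\ge(1-\lambda)t_{j-1}-2b$ and
$$
(1-\lambda)^N\ge e^{-2\lambda N}=e^{-12\rho N^{3/2}}\ge(\delta r)^{1/4}.
$$
By (3),
$$
t_N\ge\frac{(1-\lambda)^N\rho/2-2b}{\lambda}\ge b.
$$
So in both families a successful output lies in the unit ball and has $t_N(\hat x)\ge b$.

**Links are found one at a time.** Run the algorithm against a modified oracle with a counter $k$, initially $0$. This oracle answers as if only the links $j\le k+1$ were present. After a query to component $\nu_{k+1}$, with $k<N$, it increases $k$ by one.

Put $\zeta=b/(2N)$. Call a point of the unit ball *lucky* if $|t_j|\ge\zeta$ for some $j>k$. At a point that is not lucky, every link $j\ge k+2$ is negative in family (I), and is smaller than $a_{k+1}$ in family (II). The two oracles therefore agree until the first lucky query.

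In the modified run, a point chosen while the counter equals $k$ is determined by the random seed, the owners and $\iota_1,\dots,\iota_k$. It has at most $\zeta^{-2}$ coordinates of magnitude at least $\zeta$ if it lies in the unit ball. So it is lucky with probability at most $1/(d\zeta^2)$. Given a budget $Q$, take $d\ge12(Q+1)/\zeta^2$. The probability that one of the first $Q$ queries, or an output produced by then, is lucky is at most $1/12$.

In family (II), take $Q=N-1$. Then the counter cannot reach $N$ within the budget.

In family (I), take $Q=\lfloor mN/16\rfloor$. Call link $j$ *fast* if the counter moves from $j-1$ to $j$ within $m/8$ queries. Until then, the answers reveal about $\nu_j$ only that it differs from the components tried. Hence link $j$ is fast with probability at most $1/8$. Reaching $N$ within $Q$ queries requires at least $N/2$ fast links. By Markov's inequality, this has probability at most $1/4$.

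An output with $t_N\ge b$ is lucky unless the counter equals $N$. Thus, in both families, the algorithm succeeds within $Q$ queries with probability at most $1/3$. It must therefore make more than $Q$ queries with probability at least $1/3$. Its expected cost is at least $mN/48$ in family (I) and at least $N/3$ in family (II). The larger of these bounds proves the theorem. ∎

**Corollary 2.1.** *For $\kappa\ge12$, a dimension-free randomized algorithm that attains $F(\hat x)\le F_\rho$ with probability at least $2/3$ needs $\Omega(m\kappa^2)$ expected queries in the worst case.*

*Proof.* Such an algorithm attains (2) for every $\delta$. Apply Theorem 2.1 with $r=R/4$ and $\delta$ small enough that $\Lambda\ge\kappa^2$. ∎

## 3 Incremental Gliding Method for Convex Finite Sums

The method allows each component its own copy of the variable. For a target level $\ell$ it maintains two objects: a cluster of copies with total value at most $\ell$, and a collection of affine lower models. Each round either halves the radius of the cluster or makes progress with the models. Too much progress with the models proves that $\ell$ is essentially below $F_\rho$.

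**Theorem 3.1** (Upper bound). *There is a randomized algorithm that terminates almost surely, whose output always satisfies (2), and whose expected number of queries is at most*
$$
C\min\Big\{m\kappa^2,\ \big[\kappa^2+m(\kappa\Lambda\ln(2m))^{2/3}\big]\ln\Lambda\Big\},
$$
*where $C$ is an absolute constant.*

The proof occupies Sections 3.1–3.5. It uses the parameters
$$
\sigma=\frac\rho{12},\qquad T=\max\Big\{10m,\ \frac{6R^2}{\Lambda\sigma^2},\ m\Big(\frac{R^2\ln^2(2m)}{\Lambda\sigma^2}\Big)^{1/3}\Big\},
$$
$$
\gamma=\frac{R^2}{\Lambda T},\qquad M=\sqrt{6m\gamma},\qquad K=\Big\lceil\frac{M\ln(2m)}\sigma\Big\rceil .
$$
The three terms in $T$ give, respectively,
$$
10m\gamma\le R^2/\Lambda,\qquad6\gamma\le\sigma^2,\qquad mK\le m+\sqrt6\,T.\tag{4}
$$

First query all components at $x_0$, and let $g_0$ be the sum of the subgradients. If $g_0=0$, return $x_0$. Otherwise set
$$
I_0=\big[F(x_0)-R\|g_0\|,\ F(x_0)\big],\qquad\eta=\delta r\|g_0\|/3 .
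$$
The left endpoint of $I_0$ is at most $F^*\le F_\rho$. Also $V\ge F^r(x_0)-F(x_0)\ge r\|g_0\|$, so $\eta\le\delta V/3$. All levels below lie in $I_0$.

### 3.1 Clusters and the Gliding Step

For $j\ge1$, a *cluster of depth $j$ at level $\ell$* consists of points $x,y_1,\dots,y_m$ with
$$
\sum_if_i(y_i)\le\ell,\qquad\|y_i-x\|\le2^{-j-1}\rho\quad\text{for all }i.
$$
Given such a cluster, take the gliding step size $\beta=2^{-j}$ and define
$$
\varphi_i(z)=\frac{f_i((1-\beta)x+\beta z)-(1-\beta)f_i(y_i)}\beta .
$$
The cluster of depth $0$ is empty and is available at every level. For it we put $\beta=1$ and $\varphi_i=f_i$. In all cases, one query to $f_i$ answers a query to $\varphi_i$, with the same vector $g$.

**Lemma 3.1.**

*(a) For every $u$, $\ \sup_{B(u,\rho/2)}\varphi_i\le f_i^\rho(u)$.*

*(b) Points $\bar z,\bar z_1,\dots,\bar z_m$ with $\sum_i\varphi_i(\bar z_i)\le\ell$ and $\|\bar z_i-\bar z\|\le\rho/4$ yield a cluster of depth $j+1$ at level $\ell$.*

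*Proof.* Both claims are immediate for $j=0$. For $j\ge1$, put $e_i=(1-\beta)(x-y_i)/\beta$. Then $\|e_i\|\le\rho/2$ and
$$
(1-\beta)x+\beta z=(1-\beta)y_i+\beta(z+e_i).
$$
Convexity gives $\varphi_i(z)\le f_i(z+e_i)$, which proves (a).

For (b), put $x'=(1-\beta)x+\beta\bar z$ and $y_i'=(1-\beta)x+\beta\bar z_i$. Then $\|y_i'-x'\|\le\beta\rho/4=2^{-j-2}\rho$, and
$$
\sum_if_i(y_i')=(1-\beta)\sum_if_i(y_i)+\beta\sum_i\varphi_i(\bar z_i)\le\ell.\qquad∎
$$

The right-hand side of (a) does not depend on the cluster. Lower models built at one depth can therefore be used at every other depth. This is what keeps a factor $\Lambda$ off the term $\kappa^2$.

### 3.2 Certificates and Their Repair

An affine function $A$ with slope $s$ is a *certificate for $i$* if
$$
A(u)+3\sigma\|s\|\le f_i^\rho(u)\quad\text{for all }u.\tag{5}
$$
Convex combinations of certificates for $i$ are certificates for $i$.

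A *state* consists of a center $c$, a step size $\alpha>0$, and certificates $A_1,\dots,A_m$ with slopes $s_1,\dots,s_m$. Its *point* and *dual value* are
$$
z=c-\alpha\sum_is_i,\qquad D=\min_v\Big\{\alpha\sum_iA_i(v)+\tfrac12\|v-c\|^2\Big\},
$$
and the minimum is attained at $z$. The initial state has $c=x_0$ and $\alpha=\alpha_0=R/\|g_0\|$. Its certificates are the linearizations of the $f_i$ at $x_0$.

If $A_i$ is replaced by an affine function $A$ with slope $s$, the new point and the increase in $D$ are
$$
z(A)=z-\alpha(s-s_i),\qquad G(A)=\alpha(A-A_i)(z)-\tfrac12\alpha^2\|s-s_i\|^2 .
$$
We call $G(A)$ the *gain*. For an affine function $H$ with slope $w$,
$$
G(A+H)-G(A)=\alpha H(z(A))-\tfrac12\alpha^2\|w\|^2.\tag{6}
$$

The next procedure is a block dual ascent, as in [14, 15]. We raise each cut by $\sigma\|g\|$, so that its gain is bounded below however large $g$ is.

**Repair$(i)$.** Start with $A=A_i$, and let $s$ always denote the slope of $A$. Repeat:

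1. Query $\varphi_i$ at $y=z(A)$.
2. If the answer is (O1) and $\varphi_i(y)\le A(y)+\sigma\|s\|+\gamma/\alpha$, stop and put $z_i=y$.
3. If the answer is (O1) and this test fails, put
$$
L(v)=\varphi_i(y)+g^T(v-y)+\sigma\|g\|,\qquad e=\alpha(L-A)(y),\qquad q=\alpha\|g-s\|.
$$
Let $H=\xi(L-A)$ with $\xi=\min\{1,e/q^2\}$, where $\xi=1$ if $q=0$.
4. If the answer is (O2), let $H(v)=(\sigma/\alpha)\big(g^T(v-y)+\sigma\big)$.
5. Replace $A$ by a maximizer of $G$ on the segment from $A_i$ to $A+H$.

**Lemma 3.2.** *Throughout Repair$(i)$, $A$ is a certificate. Each query that does not stop the procedure increases $G(A)$ by at least $\gamma/2$. If the procedure stops with gain $G_i$, then $d_i=\|z_i-z\|$ satisfies*
$$
d_i^2\le2G_i,\qquad\alpha\varphi_i(z_i)\le\alpha A_i(z)+\alpha\|s_i\|(\sigma+d_i)+3G_i+\gamma.\tag{7}
$$

*Proof.* Since $4\sigma\le\rho/2$, the subgradient inequality and Lemma 3.1(a) give $L(u)+3\sigma\|g\|\le f_i^\rho(u)$. So $L$ is a certificate.

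In step 4, suppose $f_i^\rho(u)<\infty$. Then $B(u,\rho/2)\subset\operatorname{dom}\varphi_i$, so $g^T(u-y)+4\sigma\le0$. This says $H(u)+3\sigma\|w\|\le0$, and adding $H$ preserves (5). Step 5 takes a convex combination, so $A$ remains a certificate.

In step 3, failure of the test gives $e>\sigma q+\gamma$. By (6), adding $H$ gains at least $\xi e/2$, and
$$
\xi e\ge\min\{\gamma,\sigma^2\}=\gamma,\qquad\xi e\ge\sigma\xi q .
$$
Here $\xi q$ is the distance moved by $z(A)$. In step 4, the gain is $\sigma^2/2$ and the distance moved is $\sigma$. In both cases the gain is at least $\gamma/2$, and at least $\sigma/2$ times the distance moved. The maximization in step 5 does not lower $G$ or increase $\|z(A)-z\|$. By induction,
$$
\sigma\|z(A)-z\|\le2G(A).\tag{8}
$$

After step 5, the function $\theta\mapsto G(A_i+\theta(A-A_i))$ attains its maximum over $[0,1]$ at $\theta=1$. Its derivative there is nonnegative, so $\alpha(A-A_i)(z)\ge\|z(A)-z\|^2$. This gives $d_i^2\le2G_i$, which is trivial if no update was made.

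At termination,
$$
\alpha A(z_i)=\alpha A_i(z_i)+G_i-\tfrac12d_i^2\le\alpha A_i(z)+\alpha\|s_i\|d_i+G_i .
$$
By (8), $\alpha\sigma\|s\|\le\alpha\sigma\|s_i\|+2G_i$. Substituting both bounds in the stopping test proves (7). ∎

### 3.3 One Round

A round at level $\ell$ receives a state and a cluster of some depth $j$ at level $\ell$. The cluster fixes the functions $\varphi_i$. The round reweights components multiplicatively, in the spirit of [16], and schedules full sweeps by coin flips, as in [17].

**Round$(\ell)$.** Set $S_1=\dots=S_m=0$. Repeat:

1. If the gains committed in this round total at least $R^2/\Lambda$, return the current state.
2. If
$$
\sum_iA_i(z)+2\sigma\sum_i\|s_i\|+\frac{10m\gamma}\alpha>\ell,\tag{9}
$$
perform the *doubling* $(c,\alpha)\leftarrow(z,2\alpha)$ and return the resulting state.
3. Let $\pi$ be the average of the three probability vectors with entries
$$
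\frac1m,\qquad\frac{e^{S_i/M}}{\sum_ke^{S_k/M}},\qquad\frac{\|s_i\|}{\sum_k\|s_k\|}.
$$
If all slopes vanish, take the third vector to be uniform.
4. Perform one of the following actions.
   - *Sample*, with probability $m/(m+1)$. Draw $i\sim\pi$ and run Repair$(i)$, interrupting it if its gain reaches $R^2/\Lambda$. Commit the result by setting $A_i\leftarrow A$.
   - *Sweep*, with probability $1/(m+1)$. Run Repair$(i)$ for every $i$, each from the current state, and commit nothing. Abort as soon as the $\pi$-weighted sum of the gains obtained so far exceeds $\gamma$. If the sweep finishes, record $(z,z_1,\dots,z_m)$ and set $S_i\leftarrow S_i+d_i$ for all $i$.
5. If there are $K$ records, average them, apply Lemma 3.1(b), and return the new cluster.

**Lemma 3.3.** *For every input, a round terminates almost surely and uses $\mathcal O(T)$ expected queries. A cluster returned in step 5 has depth $j+1$ at level $\ell$.*

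*Proof.* **Correctness.** A finished sweep has $\sum_i\pi_iG_i\le\gamma$. For each of the three probability vectors $w$ in step 3, (7) and (4) give
$$
\sum_iw_iG_i\le3\gamma,\qquad\sum_iw_id_i\le\Big(\sum_iw_id_i^2\Big)^{1/2}\le\sqrt{6\gamma}\le\sigma.\tag{10}
$$
The uniform vector gives $\sum_iG_i\le3m\gamma$, and hence $d_i\le M$ for all $i$. The third vector gives $\sum_i\|s_i\|d_i\le\sigma\sum_i\|s_i\|$. Summing (7) and using the failure of (9),
$$
\sum_i\varphi_i(z_i)\le\sum_iA_i(z)+2\sigma\sum_i\|s_i\|+\frac{10m\gamma}\alpha\le\ell .
$$
By convexity, the averaged records satisfy $\sum_i\varphi_i(\bar z_i)\le\ell$.

Now use the second vector in (10), together with $e^t\le1+2t$ on $[0,1]$. Each record multiplies $\sum_ie^{S_i/M}$ by at most $1+2\sigma/M$. After $K$ records,
$$
\max_iS_i\le M\ln m+2\sigma K\le3\sigma K.
$$
Therefore $\|\bar z_i-\bar z\|\le S_i/K\le\rho/4$, and Lemma 3.1(b) applies.

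**Cost.** Consider the iterations that reach step 3. At such an iteration, let $G_i\in[0,\infty]$ be the total gain of an uninterrupted Repair$(i)$. Call the iteration *good* if $\sum_i\pi_iG_i\le\gamma$, and *bad* otherwise. This is determined by the past.

A good iteration produces a record with probability $1/(m+1)$. So the expected number of good iterations is at most $(m+1)K$.

Recall that $R^2/\Lambda=\gamma T$, and note that $\pi_i\gamma T\ge\gamma$ for every $i$. In a bad iteration, therefore,
$$
\sum_i\pi_i\min\{G_i,\gamma T\}\ge\gamma.
$$
The committed gain, truncated at $\gamma T$, then has conditional expectation at least $\gamma/2$. The truncated gains of the whole round total at most $2\gamma T$. So the expected number of bad iterations is at most $4T$.

In a sweep, each non-stopping query increases the weighted gain by at least $\gamma/(6m)$. A sweep thus uses at most $7m+1$ queries, and sweeps contribute at most $7$ expected queries per iteration. A sample has at most one stopping query. By Lemma 3.2, all samples of the round together have at most $4T+1$ non-stopping queries. The expected total is at most
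$$
8\big(4T+(m+1)K\big)+4T+1,
$$
which is $\mathcal O(T)$ by (4). ∎

### 3.4 Bounding the Progress of the States

Give the initial state rank $0$. If a round receives a state of rank $p$ and returns a state, give the result rank $p+1$. If it returns a cluster, discard its changes to the state. Call a state *admissible at $\ell$* if all rounds in its history were run at levels at least $\ell$.

The doublings act as inexact proximal point steps [18]. The next lemma shows that a single budget of order $R^2$ pays for all of them and for all gains, whichever clusters were used.

**Lemma 3.4.** *If a state of rank at least $20\Lambda$ is admissible at $\ell\in I_0$, then $\ell\le F_\rho+\eta$.*

*Proof.* Suppose not. Choose $u\in B(x_0,R)$ with $\tau:=F^\rho(u)\le\ell-\eta$. For each state in the history, put
$$
E=\alpha\Big(\sum_iA_i(z)-\tau\Big),\qquad W=\alpha\sigma\sum_i\|s_i\|,\qquad\Pi=D-\alpha\tau=E+\tfrac12\|c-z\|^2 .
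$$
Summing (5) at $u$ gives $E+(c-z)^T(u-z)\le-3W$. Hence
$$
\|c-u\|^2\ge\|z-u\|^2+\|c-z\|^2+2E+6W.\tag{11}
$$
In particular $\Pi\le\frac12\|c-u\|^2$, so the potential
$$
\Phi=3\|c-u\|^2-\Pi
$$
is nonnegative. Initially $\Pi=\alpha_0(F(x_0)-\tau)-R^2/2\ge-R^2/2$, so $\Phi\le\frac72R^2$.

A committed repair lowers $\Phi$ by its gain. A doubling moves the center to $z$ and changes $\Pi$ to $2E-2\|c-z\|^2$. By (11), it changes $\Phi$ by at most
$$
-3\big(\|c-z\|^2+2E+6W\big)-E+\tfrac52\|c-z\|^2\le-7(E+2W).
$$
The doubling was triggered by (9) at a level at least $\tau+\eta$, so $E+2W>\alpha\eta-10m\gamma$. By (4), the change is at most $7R^2/\Lambda-7\alpha\eta$.

Consequently, at any moment with $k$ doublings and total gain $\Gamma$ so far,
$$
\Gamma+7\alpha_0\eta(2^k-1)\le\tfrac72R^2+\frac{7kR^2}\Lambda.\tag{12}
$$
We have $\alpha_0\eta=\delta rR/3\ge2^{-\Lambda}R^2$ and $\Lambda\ge4$. Hence (12) fails for $k=2\Lambda$. So $k<2\Lambda$ throughout the history, and then (12) gives $\Gamma\le\frac{35}2R^2$.

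Each increase of the rank requires a doubling or a gain of at least $R^2/\Lambda$. The rank is therefore less than $2\Lambda+\frac{35}2\Lambda<20\Lambda$, a contradiction. ∎

### 3.5 Search for the Level

If a level $\ell\in I_0$ with $\ell>F_\rho+\eta$ is known, then $21\Lambda$ rounds produce a cluster of depth $\Lambda$ at that level. Ordinary bisection on an unknown level would take order $\Lambda^2$ rounds and lose the optimal exponent. We avoid this by sharing unfinished work between levels.

Store every cluster and state returned. Let $j(\ell)$ be the largest depth of a stored cluster produced at a level at most $\ell$. Let $p(\ell)$ be the largest rank of a stored state admissible at $\ell$. Both are initially $0$, and they have the following properties.

- The function $j$ is nondecreasing in $\ell$, and $p$ is nonincreasing in $\ell$.
- Neither function decreases over time.
- A round at $\ell$, run with the objects attaining $j(\ell)$ and $p(\ell)$, increases one of these two numbers by $1$.

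Define the *score* of an interval $[a,b]$ with $a<b$ as
$$
j(a)+p(b)-\log_2(b-a).
$$
The recursion below makes tentative decisions and confirms them at doubling scales. It resembles binary search with errors [19] and hierarchical rewinding [20].

**Lemma 3.5.** *Let $k\ge0$ and $[a,b]\subset I_0$ with $a<b$. Let $J=j(a)$ and $P=p(b)$ be the current values. With at most $8(k+1)2^k$ rounds one can find $[a',b']\subset[a,b]$ with $a'<b'$ such that:*

1. *the final score of $[a',b']$ exceeds the initial score of $[a,b]$ by at least $2^k$;*
2. *either $b'=b$ or $j(b')\ge J+2^{k+1}$;*
3. *either $a'=a$ or $p(a')\ge P+2^{k+1}$.*

*Proof.* To *settle* a level $\ell\in[a,b]$ to order $N$, run rounds at $\ell$ until $j(\ell)\ge J+N$ or $p(\ell)\ge P+N$. By monotonicity, this takes at most $2N$ rounds.

For $k=0$, settle the midpoint to order $2$. Keep the lower half if the condition on $j$ holds there, and the upper half otherwise.

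To pass from $k$ to $k+1$, apply the case $k$ twice in succession. The resulting interval $[a',b']$ has gained at least $2^{k+1}$ in score. It satisfies 2 and 3 with $2^{k+1}$, relative to the original $a,b,J,P$. Then proceed as follows.

- If $b'<b$, settle $b'$ to order $2^{k+2}$. If afterwards $j(b')<J+2^{k+2}$, return $[b',b]$.
- If nothing was returned and $a'>a$, settle $a'$ to order $2^{k+2}$. If afterwards $p(a')<P+2^{k+2}$, return $[a,a']$.
- If nothing was returned, return $[a',b']$.

In the first case, $p(b')\ge P+2^{k+2}$ and the right endpoint is unchanged. Moreover $j(b')\ge J+2^{k+1}$, which supplies the required gain in score. The second case is symmetric. In the third case, every endpoint that moved has been confirmed to order $2^{k+2}$.

The number of rounds is at most $2\cdot8(k+1)2^k+2^{k+4}=8(k+2)2^{k+1}$. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.5 to $I_0$, with the least $k$ such that $2^k\ge22\Lambda$. Call the result $[a,b]$.

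Property 3, Lemma 3.4 and the choice of $I_0$ give $a\le F_\rho+\eta$. Property 2 gives $b=F(x_0)$ or $j(b)\ge\Lambda$. By property 1, at least one of the following holds:
$$
j(a)\ge\Lambda,\qquad p(b)\ge20\Lambda,\qquad b-a\le2^{-\Lambda}R\|g_0\|\le\eta .
$$
Take $\ell=a$ in the first case and $\ell=b$ otherwise. Then $\ell\le F_\rho+2\eta$, using Lemma 3.4 in the second case. If $\ell=F(x_0)$, return $x_0$, which satisfies (2).

Otherwise we hold a cluster of depth at least $\Lambda$ at level $\ell$. With $\theta=\delta/3$, it satisfies $\|x-y_i\|\le\theta r$. Perform a last gliding step,
$$
\hat x=(1-\theta)x+\theta x_0=(1-\theta)y_i+\theta\Big(x_0+\frac{1-\theta}\theta(x-y_i)\Big).
$$
The point in parentheses lies in $B(x_0,r)$. If $F_\rho=+\infty$ there is nothing to prove. Otherwise, convexity and $F_\rho\ge F^*$ give
$$
F(\hat x)\le(1-\theta)\ell+\theta F^r(x_0)\le F_\rho+2\eta+\theta V\le F_\rho+\delta V .
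$$

There are $\mathcal O(\Lambda\ln\Lambda)$ rounds. By Lemma 3.3, the expected number of queries is
$$
\mathcal O(T\Lambda\ln\Lambda)=\mathcal O\Big(\big[m\Lambda+\kappa^2+m(\kappa\Lambda\ln(2m))^{2/3}\big]\ln\Lambda\Big).
$$
If $\Lambda\le\kappa^2$, then $\Lambda\le(\kappa\Lambda)^{2/3}$ and the first term is absorbed. In that case run this method or that of Theorem 1.1, whichever has the smaller bound. If $\Lambda>\kappa^2$, then $\kappa^2<(\kappa\Lambda)^{2/3}$ and Theorem 1.1 already gives the claim. ∎

**Remark 3.1.** All line searches above are one-dimensional quadratics. With running sums and a sampling tree, the expected work in real arithmetic is $\mathcal O(n+\log m)$ times the query bound. Each stored cluster or state occupies $\mathcal O(mn)$ numbers.

**Corollary 3.1** (No growth assumption). *For $\varepsilon\in(0,1]$, a point with $F(\hat x)-F^*\le\varepsilon V$ can be found with*
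$$
\tilde{\mathcal O}\Big(\Big(\frac R{r\varepsilon}\Big)^2+m\Big(\frac R{r\varepsilon}\Big)^{2/3}\Big)
$$
*expected queries.*

*Proof.* For $v\in\operatorname{dom}F$ and $\theta\in(0,1]$, convexity of each component gives
$$
F^{\theta r}\big((1-\theta)v+\theta x_0\big)\le(1-\theta)F(v)+\theta F^r(x_0).\tag{13}
$$
Taking the infimum over $v\in B(x_0,R)$ yields $F_{\theta r}\le F^*+\theta V$. Apply Theorem 3.1 with $\rho=\varepsilon r/2$ and $\delta=\varepsilon/2$. ∎

**Corollary 3.2** (Lipschitz continuity at the solution only). *Let $x^*\in B(x_0,R)$ minimize $F$. Suppose that $f_i$ is $L_i$-Lipschitz on $B(x^*,\rho_0)$, where $\rho_0\le R$. Given $\rho_0$ and positive bounds $L\ge\sum_iL_i$ and $\bar V\ge V$, a point with $F(\hat x)-F(x^*)\le\varepsilon$ can be found, for any $\varepsilon\in(0,\bar V]$, within the bound of Theorem 3.1 with*
$$
\kappa=\max\Big\{\frac R{\rho_0},\frac{2LR}\varepsilon\Big\},\qquad\Lambda=\Big\lceil\log_2\frac{32R\bar V}{r\varepsilon}\Big\rceil .
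$$

*Proof.* Take $\rho=\min\{\rho_0,\varepsilon/(2L)\}$ and $\delta=\varepsilon/(2\bar V)$. Then $F_\rho\le F^\rho(x^*)\le F(x^*)+\varepsilon/2$. ∎

## 4 Incremental Gliding Method for Strongly Convex Finite Sums

The strongly convex bounds of [1] involve the largest squared subgradient along the trajectory. For finite sums, gliding restarts replace this quantity by a bound on the values in the initial ball.

**Theorem 4.1.** *Let $F$ be $\mu$-strongly convex with minimizer $x^*$. Let $\mu$ and a bound $\bar V\ge F^r(x_0)-F(x^*)$ be given. For $\varepsilon\in(0,\bar V]$, a point with $F(\hat x)-F(x^*)\le\varepsilon$ can be found with*
$$
\tilde{\mathcal O}\big(Q+mQ^{1/3}\big)\quad\text{expected queries},\qquad Q=\frac{\bar V^2}{\mu r^2\varepsilon}.
$$

*Proof.* Put $r_k=2^{-k}r$ and $R_k=2\sqrt{2^{-k}\bar V/\mu}$. The ball $B(x_0,r)$ contains a point at distance at least $r$ from $x^*$. So $\mu r^2/2\le\bar V$, and hence $r_k\le R_k$.

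We construct points $x_k$ with
$$
F^{r_k}(x_k)-F(x^*)\le2^{1-k}\bar V.\tag{14}
$$
This holds for $k=0$. Given (14), strong convexity implies $\|x_k-x^*\|\le R_k$. Apply Corollary 3.1 to $(x_k,r_k,R_k)$ with relative accuracy $1/4$. It returns $\hat x_k$ with $F(\hat x_k)-F(x^*)\le2^{-k-1}\bar V$. By (13), the point
$$
x_{k+1}=(1-2^{-k-1})\hat x_k+2^{-k-1}x_0
$$
satisfies (14) for $k+1$.

Return $\hat x_k$ for the first $k$ with $2^{-k-1}\bar V\le\varepsilon$. The ratios $(R_k/r_k)^2=2^{k+2}\bar V/(\mu r^2)$ grow geometrically and stay at most $4Q$. Summing the costs proves the claim. ∎

## 5 Discussions on Growth versus Lipschitz Continuity

Theorems 2.1 and 3.1 separate two roles that a Lipschitz constant usually plays. Growth near the solution determines $\kappa$. The scale of the problem at the starting point enters only through $\Lambda$. Up to logarithms of $m$ and $\kappa$, there are three regimes.

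| Initial scale | Component queries |
|---|---|
| $\Lambda$ of order $\log\kappa$ | $\kappa^2+m\kappa^{2/3}$ |
| $\log\kappa\ll\Lambda\le\kappa^2$ | $\kappa^2+m(\kappa\Lambda)^{2/3}$ |
| $\Lambda\ge\kappa^2$ | $m\kappa^2$ |

For $m=1$ all three entries are of order $\kappa^2$. The dependence on $\Lambda$ is thus invisible in the classical theory of a single function.

The first regime contains the bound of [10, 11] for the maximum of $1$-Lipschitz convex functions $\psi_i$. To see this, add a scalar variable $h$ and take
$$
f_i(x,h)=h/m+\max\{\psi_i(x)-h,0\}.
$$
Then $F(x,h)\ge\max_i\psi_i(x)$. Suppose the minimum $\psi^*$ of $\max_i\psi_i$ is attained at $x^*$ with $\|x^*\|\le1$. Start at $(0,\max_i\psi_i(0)+2)$ with $r=1$. Then $V=\mathcal O(1)$, a radius $R=\mathcal O(1)$ suffices, and $F^\rho(x^*,\psi^*+2\rho)\le\psi^*+3\rho$. Theorem 3.1 gives $\tilde{\mathcal O}(\varepsilon^{-2}+m\varepsilon^{-2/3})$ queries, without ball acceleration.

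Our results have two limitations. The benchmark $F^\rho$ sums the suprema of the components, so it does not benefit from cancellation between them. Also, the lower bound uses a large dimension, and cutting-plane methods can be faster when $n$ is small.

**Open question.** Can the factor $\log^{2/3}(2m)\log\Lambda$ be removed, and can the same query bound be attained with memory nearly linear in $m+n$?

## 6 Conclusions

We have determined the dimension-free complexity of minimizing a sum of arbitrary convex functions from an interior point. In the range of Theorem 2.1 it is $\kappa^2+m\min\{\kappa^2,(\kappa\Lambda)^{2/3}\}$, up to a factor $\mathcal O(\log^{2/3}(2m)\log\Lambda)$. Sampling needs neither Lipschitz continuity nor boundary subgradients. It does need an initial scale whose logarithm is small compared with $\kappa^2$. Beyond that threshold, the normalized full-subgradient method is optimal.
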